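# Frequency Continuation: Reducing Executed-Basis Learning to Regression through Full-Rank Demonstrator Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A next-state predictor trained by squared error averages over possible motions, apparently losing the alternatives that a latent action model seeks. We prove that one such predictor per demonstrator makes them efficiently recoverable. Our setting has $k$ bounded branches with Gaussian or zero noise, an arbitrary state distribution shared by the demonstrators, and state-independent branch probabilities whose matrix has rank $k$. A chain of ridge regressions turns accurate mean predictors into conditional characteristic functions. If the branches are distinguishable at the noise scale on some states, these functions yield every branch and its probabilities. Time and sample size are polynomial in the numbers of branches and demonstrators, the dimension, the inverse accuracy, and explicit range and conditioning parameters. Under the same assumptions, mixtures of linear regressions are learnable in polynomial time for every bounded covariate distribution, without linearly independent slopes. Erasing identities makes even prediction as hard as learning noisy sparse parities, and forces statistical query complexity $k^{\Omega(\log k)}$.

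## 1 Introduction

Latent action models explain video transitions through hidden choices. A *branch* gives the next state as a function of the current one under a single executed action. The collection of branches is the *executed basis*. DivLAM (Anonymous, 2026) first learns this basis and each demonstrator's branch frequencies. It then factors the frequencies into command policies and execution noise, following Schur (2026).

The first stage is the reported bottleneck. With one of DivLAM's encoders, supervised probes identify executed actions with over 98% accuracy, yet two of 144 unsupervised restarts find a good basis. The accompanying uniqueness lemma gives no procedure for finding it.

We ask whether demonstrator diversity helps computation as well as identification. It does. Under the assumptions below, **learning the executed basis is polynomially equivalent to predicting each demonstrator's mean next state**. The reduction accepts any predictor, including a neural network.

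Our contributions are three theorems:

1. Mean predictors yield the conditional characteristic function, with no separation between branches (Theorem A.1).
2. If branches are distinguishable at the noise scale on a non-negligible set of states, the basis and frequencies follow in polynomial time (Theorem A.2).
3. Some instances solved in polynomial time by this method encode noisy sparse parities once identities are erased (Theorem B.1).

The positive results use a known branch count, bounded branches, Gaussian or zero noise, state-independent frequencies of full rank, and a shared state distribution.

## 2 Background and related work

### 2.1 Tagged transitions and the learning target

We observe independent triples $(z,y,e)$ of current state, next state, and demonstrator. The identity $e$ is uniform on $[m]$. Independently, $z$ follows an unknown distribution $\mu$ on any measurable space. The next state $y\in\mathbb R^d$ has law

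$$p(\cdot\mid z,e)=\sum_{b=1}^k\Pi[b,e]\,\mathcal N\big(f_b(z),\Sigma_b\big).\tag{1}$$

Each column of $\Pi\in\mathbb R^{k\times m}$ is a probability vector. The *heads* $f_b$ are measurable. Taking $\Sigma_b=0$ gives DivLAM's deterministic branches, and taking $\Sigma_b=\sigma^2I$ gives its Gaussian components. We assume known bounds

$$\|f_b(z)\|\le R,\qquad \sigma_k(\Pi)\ge s,\qquad 0<s\le1,\tag{2}$$

where $\sigma_k$ is the $k$th singular value. In particular, $k\le m$. The target is $(f,\Pi)$ up to one permutation of the branches.

For a vector- or matrix-valued function of $z$, let $\|\cdot\|_\mu$ be the root mean square of its Euclidean or Frobenius norm. Stack the heads as the rows of $f$. The conditional means $g_e(z)=\mathbb E[y\mid z,e]$ are then the rows of $g=\Pi^\top f$. We call predictors $\widehat g_1,\dots,\widehat g_m$ *$\alpha$-accurate* if

$$\|\widehat g-g\|_\mu\le\alpha.$$

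Projecting onto a ball lets us assume $\|\widehat g_e(z)\|\le R$.

### 2.2 Related work and the computational role of diversity

With linear heads and one demonstrator, Equation 1 is a mixture of linear regressions. For Gaussian covariates, the dependence on $k$ improved from exponential (Li & Liang, 2018) to subexponential (Chen et al., 2020) and quasi-polynomial (Diakonikolas & Kane, 2020). A recent preprint reports polynomial time (arXiv:2612.50967). Theorem B.1 shows that no such single-source guarantee covers all covariate distributions unless noisy sparse parities are easy.

Chaganty & Liang (2013) regress the first three powers of the response, requiring independent slopes and nondegenerate polynomial features. Kong et al. (2020) use batches drawn from a single component. Here every transition draws a new branch. Henry et al. (2014) study identification when an observed variable shifts only the mixture weights.

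Two earlier ideas are closest to our algorithm. Lee et al. (2013) use the means of several sources to find the span of the component means. Liu & Li (2022) and Diakonikolas & Kane (2024) reach high-order moments by alternating multiplication and compression, using Gaussian structure. Our new step is a compression supplied by the demonstrators. It works for every state distribution and does not amplify inherited error.

The final extraction uses standard tools: matrix pencils at random frequencies (Roy & Kailath, 1989; Huang & Kakade, 2015) or successive projection (Gillis & Vavasis, 2014). Our lower bound follows the practice of embedding parities in latent models (Mossel & Roch, 2006; Chen & Moitra, 2019).

## 3 Frequency continuation

### 3.1 Why start from mean predictors?

Let $C=(\Pi\Pi^\top)^{-1}\Pi$. Then $f=Cg$, so each head is a fixed linear combination of the demonstrators' means. The difficulty is that $C$ is unknown.

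If successors are noiseless and linearly independent, a transition reveals the required combination through a linear system. That argument fails for four planar moves or for scalar responses. A grid search over $\Pi$ takes time exponential in $km$. We instead reconstruct the next-state law at individual states, although no state need occur twice.

### 3.2 Ridge regressions lift means to characteristic functions

For $\omega\in\mathbb R^d$, define

$$\varphi_\omega(z)[b]=e^{\,i\omega\cdot f_b(z)-\omega^\top\Sigma_b\omega/2},\qquad F_\omega=\Pi^\top\varphi_\omega.$$

Thus $F_\omega(z)[e]=\mathbb E[e^{i\omega\cdot y}\mid z,e]$. We move from frequency zero to $\omega$ in $T$ steps. Below, $u_e$ is a coordinate vector and $*$ denotes conjugate transpose.

**Algorithm 1.** Set $\widehat F_0=\mathbf 1_m$. For $t=0,\dots,T-1$:

1. Form the features
$$\psi_t(z)=\widehat F_t(z)\otimes\big(1,\ \omega\cdot\widehat g_1(z),\dots,\omega\cdot\widehat g_m(z)\big).$$
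2. On $n$ fresh transitions, ridge-regress $Y=m\,u_e\exp(i(t+1)\omega\cdot y/T)$ on them:
$$\widehat\Theta=\widehat{\mathbb E}[Y\psi_t^*]\big(\widehat{\mathbb E}[\psi_t\psi_t^*]+\rho I\big)^{-1}.$$
3. Set $\widehat F_{t+1}(z)=\widehat\Theta\psi_t(z)$ if its norm is at most $2m+1$, and zero otherwise.

Return $\widehat F_T$.

Two facts control the error. Up to a constant damping factor, one step multiplies branch $b$ by approximately $1+i\omega\cdot f_b/T$, whose modulus is $1+O(T^{-2})$. Also, ridge regression is linear in its target, so it commutes with $\Pi^\top$. Regressing the demonstrators therefore regresses every hidden branch separately. Inherited error is never multiplied by the condition number of $\Pi$ from one step to the next.

For $\|\omega\|\le\Omega$, polynomial resources give error $2\sqrt m\,\Omega\alpha/s+\eta$ for any chosen $\eta$ (Appendix Theorem A.1). The covariances may be unknown and different.

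### 3.3 Characteristic functions reveal the executed basis

Fix a scale $h$ with $h^2\ge\operatorname{tr}\Sigma_b$ for every $b$. Let

$$G(z)[b,c]=\exp\big(-\|f_b(z)-f_c(z)\|^2/(2h^2)\big).\tag{3}$$

Appendix Theorem A.2 recovers $\Pi$ in either of two cases:

- The covariance is common and known, and $\mathbb E\,\lambda_{\min}(G(z))\ge\lambda$.
- The covariances are unknown, and on a $\lambda$ fraction of states the successors are separated by $h$ times a logarithmic factor.

The cost is polynomial in $1/\lambda$ and $R/h$. The heads are then $\widehat f=(\widehat\Pi^\top)^\dagger\widehat g$, where $\dagger$ is the pseudoinverse. Conversely, an accurate basis and frequencies give the mean predictors $\widehat\Pi^\top\widehat f$.

Branches may collide on the remaining states, as they do at walls. Continuity and connected support are unnecessary. For deterministic successors separated by $\Delta$ on a $2\lambda$ fraction of states, the first case holds with $h=\Delta/\sqrt{2\log(2k)}$ by diagonal dominance.

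### 3.4 When identities are indispensable

Appendix Theorem B.1 constructs noiseless linear branches over $p$ state coordinates, with DivLAM's ordered-pairs policies and a well-conditioned channel. Tagged transitions are learnable in polynomial time. Pooled transitions are equivalent to noisy parities of $\log_2k$ unknown coordinates. For $k=p$, this gives an unconditional $k^{\Omega(\log k)}$ statistical query bound, although few samples determine the pooled law.

A variant keeps identities visible and has $k-\operatorname{rank}\Pi=2^j-1$. It encodes parities of size $j$, so an unbounded rank deficit also restores the obstruction.

## 4 Consequences and analysis

### 4.1 Linear heads need no external predictor

For bounded linear heads on bounded features, convex optimization supplies the means. The whole procedure is then polynomial for every shared covariate distribution (Appendix Corollary A.2). For scalar responses with noise bounded below, conditional densities can be learned without any separation (Appendix Corollary A.1).

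### 4.2 Rank supports basis learning, while scattering identifies commands

DivLAM writes $\Pi=W^\top\Pi_{\rm c}$, with execution channel $W$ and command policies $\Pi_{\rm c}$. For four commands, $\sigma_4(\Pi_{\rm c})$ is $\sqrt{11}/3$ for ordered pairs and $1/\sqrt3$ for the cyclic family. With invertible $W$, both satisfy our rank assumption, although only the first is sufficiently scattered.

Suppose $k\ge3$, $W$ is invertible, and $\Pi_{\rm c}$ is sufficiently scattered. Barbarino et al. (2025, Theorem 1) show that, for small enough columnwise error $\varepsilon$ in $\Pi$, minimum-volume factorization with columnwise tolerance $\varepsilon$ recovers $W$ within $O(\sqrt\varepsilon)$, up to relabeling. The constants depend on the factors. Theorem A.2 supplies this input from sampled transitions, giving a finite-sample guarantee across both stages. We make no running-time claim for the second stage.

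## 5 Discussion

The reduction does not show that neural mean predictors can always be trained. It shows that, once they are accurate, no further nonconvex search is needed for the basis. The polynomial degrees are large, and we report no experiments.

State-independent frequencies are essential to our proof. Unequal state distributions are allowed if they overlap and identity probabilities given the state can be estimated accurately (Appendix A.4). The parameter $\lambda$ can be exponentially small when many successors crowd within the noise scale. Polynomial-time learning with a bounded, nonzero rank deficit remains open.

## 6 Conclusion

Under the stated rank, noise, and separation conditions, demonstrator diversity reduces executed-basis learning to mean prediction. Erasing identities can turn the same data into noisy parity examples. Identity is therefore a computational resource as well as a source of identification.

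## References

Anonymous. DivLAM: Latent action discovery in world models through demonstrator diversity. ICLR 2027 submission, 2026.

G. Barbarino, N. Gillis, and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

A. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.

S. Chen, J. Li, and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.

I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.

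N. Gillis and S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI*, 2014.

M. Henry, Y. Kitamura, and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.

Q. Huang and S. Kakade. Super-resolution off the grid. *NeurIPS*, 2015.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Computing*, 1993.

*Learning mixtures of linear regressions in polynomial time.* arXiv:2612.50967.

J. Lee, R. Gilad-Bachrach, and R. Caruana. Using multiple samples to learn mixture models. *NeurIPS*, 2013.

Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

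A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 2009.

R. Roy and T. Kailath. ESPRIT: Estimation of signal parameters via rotational invariance techniques. *IEEE Trans. ASSP*, 1989.

F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.

P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 1973.

## A Recovery from mean predictors

Equations 1 and 2 hold throughout. The predictors are fixed before fresh samples are drawn. Time counts arithmetic operations and evaluations of predictors and elementary functions, with standard dense matrix decompositions taking polynomial time. Unmarked matrix norms are operator norms. We repeatedly use

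$$C\Pi^\top=I,\qquad \|C\|\le1/s,\qquad \|\Pi\|\le\sqrt m,\qquad \Pi^\top\mathbf 1_k=\mathbf 1_m.$$

### A.1 Errors accumulate additively

**Theorem A.1 (Characteristic functions from means).** *Let $R,\Omega\ge1$, $\|\omega\|\le\Omega$, and $\eta,\beta\in(0,1)$. Let $\widehat g$ be $\alpha$-accurate, and let the $\Sigma_b$ be arbitrary and unknown. There are choices of $T,n,1/\rho$, polynomial in $m,R,\Omega,1/s,1/\eta,1/\beta$, such that with probability at least $1-\beta$,*

$$\|\widehat F_T-F_\omega\|_\mu\le\frac{2\sqrt m\,\Omega\alpha}{s}+\eta.$$

*Proof.* Set

$$M=\frac{\sqrt m\,\Omega R}{s},\qquad T=\Big\lceil\frac{3mM^2}{\eta}\Big\rceil,\qquad \sqrt\rho=\frac{\eta s^2}{12mT},\qquad \tau=\frac{\eta s}{9mT}.$$

Write $\varphi_t$ for $\varphi_{t\omega/T}$. For the analysis only, put $\widetilde f=C\widehat g$. Then $\|\widetilde f-f\|_\mu\le\alpha/s$. The real numbers $\omega\cdot\widetilde f_b(z)$ and $\omega\cdot f_b(z)$ have absolute value at most $M$.

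*Sampling error.* Condition on the batches before step $t$, and write $\psi=\psi_t$. The matrix

$$A=\mathbb E[\varphi_{t+1}\psi^*]\big(\mathbb E[\psi\psi^*]+\rho I\big)^{-1}$$

minimizes $\|A\psi-\varphi_{t+1}\|_\mu^2+\rho\|A\|_F^2$. Because $e$ is uniform and independent of $z$, we have $\mathbb E[Y\mid z]=\Pi^\top\varphi_{t+1}(z)$. The population version of $\widehat\Theta$ is therefore exactly $\Pi^\top A$.

Clipping gives $\|\psi\|\le B:=6m^{3/2}\Omega R$, and $\|Y\|=m\le B$. By Chebyshev's inequality, with probability at least $1-\beta/T$, both empirical moment matrices have Frobenius error at most $\zeta=B^2\sqrt{2T/(\beta n)}$. Both ridged inverses have norm at most $1/\rho$, so

$$\|\widehat\Theta-\Pi^\top A\|\le\zeta/\rho+B^2\zeta/\rho^2.$$

A polynomial $n$ consequently ensures

$$\sup_z\|\widehat\Theta\psi(z)-\Pi^\top A\psi(z)\|\le\tau.\tag{4}$$

Assume this at every step, which has probability at least $1-\beta$.

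*Branch coordinates.* Put $v_0=\mathbf 1_k$. Let $v_{t+1}=A\psi$ where step $t$ does not clip, and let it be zero elsewhere. Equation 4 gives

$$\sup_z\|\widehat F_t(z)-\Pi^\top v_t(z)\|\le\tau\quad\text{for every }t.\tag{5}$$

Define $\delta_t=\|v_t-\varphi_t\|_\mu$, so $\delta_0=0$.

At a clipped state, $\|\Pi^\top A\psi\|>2m$. Hence $\|A\psi\|>2\sqrt m\ge2\|\varphi_{t+1}\|$, and zero is closer to $\varphi_{t+1}$ than $A\psi$ is. Together with ridge optimality, this shows that every matrix $A'$ satisfies

$$\delta_{t+1}\le\|A\psi-\varphi_{t+1}\|_\mu\le\|A'\psi-\varphi_{t+1}\|_\mu+\sqrt\rho\,\|A'\|_F.\tag{6}$$

*One frequency step.* There are constants $c_b\in(0,1]$, independent of $z$, with

$$\varphi_{t+1}[b]=c_b\,\varphi_t[b]\,e^{i\omega\cdot f_b/T}.$$

Choose row $b$ of $A'$ to be $c_b\,C[b,\cdot]\otimes(1,\ iC[b,\cdot]/T)$. Then $\|A'\|_F\le2\sqrt k/s^2$ and

$$(A'\psi)[b]=c_b\,(C\widehat F_t)[b]\,(1+i\omega\cdot\widetilde f_b/T).$$

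The difference $(A'\psi-\varphi_{t+1})[b]$ equals $c_b$ times

$$(C\widehat F_t-\varphi_t)[b]\Big(1+\frac{i\omega\cdot\widetilde f_b}{T}\Big)+\varphi_t[b]\,\frac{i\omega\cdot(\widetilde f_b-f_b)}{T}+\varphi_t[b]\Big(1+\frac{i\omega\cdot f_b}{T}-e^{i\omega\cdot f_b/T}\Big).$$

Equation 5 gives $\|C\widehat F_t-\varphi_t\|_\mu\le\delta_t+\tau/s$. Using $|\varphi_t[b]|\le1$ and $|e^{ix}-1-ix|\le x^2/2$ in Equation 6,

$$\delta_{t+1}\le\sqrt{1+\frac{M^2}{T^2}}\Big(\delta_t+\frac\tau s\Big)+\frac{\Omega\alpha}{sT}+\frac{\sqrt k\,M^2}{2T^2}+\frac{2\sqrt{k\rho}}{s^2}.$$

Since $T\ge M^2$, the total amplification $(1+M^2/T^2)^{T/2}$ is below 2. Summing the recursion and applying Equation 5 gives

$$\|\widehat F_T-F_\omega\|_\mu\le\sqrt m\,\delta_T+\tau\le\frac{2\sqrt m\,\Omega\alpha}{s}+\frac{3mT\tau}{s}+\frac{mM^2}{T}+\frac{4mT\sqrt\rho}{s^2}.$$

Each of the last three terms is at most $\eta/3$. □

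Evaluating $\widehat F_T$ at a new state replays the $T$ stored regressions and takes polynomial time.

### A.2 Recovering the frequencies and the heads

**Theorem A.2 (Executed basis from means).** *Let $0<h\le R$ and $\lambda,\varepsilon,\beta\in(0,1)$ be given, with $\operatorname{tr}\Sigma_b\le h^2$ for all $b$. There is a universal polynomial*

$$P=P(m,d,R/h,1/s,1/\lambda,1/\varepsilon,1/\beta)$$

*with the following property. Suppose $\widehat g$ is $(h/P)$-accurate and one of these conditions holds:*

- **(G)** *All $\Sigma_b$ equal a known $\Sigma$, possibly zero, and $\mathbb E\,\lambda_{\min}(G(z))\ge\lambda$.*
- **(S)** *With probability at least $\lambda$ over $z$, all distances $\|f_b(z)-f_c(z)\|$, $b\ne c$, are at least $8h\sqrt{\log P}$. The $\Sigma_b$ may be unknown and different.*

*Then an algorithm using $\operatorname{poly}(P)$ transitions and time returns $(\widehat f,\widehat\Pi)$ such that, with probability at least $1-\beta$ and after one permutation,*

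$$\|\widehat\Pi-\Pi\|_F\le\varepsilon,\qquad \|\widehat f-f\|_\mu\le h\varepsilon.$$

*Proof.* Rescale so that $h=1$, and write $\alpha=1/P$. We allow a constant number of failure events of probability $\beta$ each, and rescale $\beta$ at the end.

It suffices to estimate $\Pi$ within $\varepsilon_1=\varepsilon s/(4\sqrt kR)$. Projecting its estimated columns onto the probability simplex does not increase this error. Then $\widehat C=(\widehat\Pi^\top)^\dagger$ has norm at most $2/s$, and

$$\widehat C\widehat g-f=\widehat C(\widehat g-g)+\widehat C(\Pi-\widehat\Pi)^\top f.$$

This has norm at most $2(\alpha+\sqrt kR\varepsilon_1)/s\le\varepsilon$ once $\alpha\le\varepsilon s/4$.

We also use the following bound. If a centered Gaussian vector $\xi$ has covariance eigenvalues $\ell_i$ summing to at most one, then

$$\mathbb E\,e^{\|\xi\|^2/4}=\prod_i(1-\ell_i/2)^{-1/2}\le\sqrt2.\tag{7}$$

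**Case (G).** Draw $J=\lceil(2/\lambda)\log(1/\beta)\rceil$ test states. Independently draw $\omega_0,\dots,\omega_N\sim\mathcal N(0,I)$, where $N=\lceil16k^2/(\lambda^2\beta)\rceil$. At each test state define

$$V[b,j]=N^{-1/2}e^{i\omega_j\cdot f_b(z)}\quad(1\le j\le N),\qquad D=\operatorname{diag}\big(e^{i\omega_0\cdot f_b(z)}\big),$$

$$X=\Pi^\top V,\qquad X'=\Pi^\top DV.$$

*Estimating the matrices.* Their columns are $N^{-1/2}e^{\omega^\top\Sigma\omega/2}F_\omega(z)$ at the frequencies $\omega_j$ and $\omega_j+\omega_0$. Each of these $2N$ frequencies has covariance at most $2I$. By Markov's inequality and Equation 7, with probability at least $1-\beta$ they all satisfy

$$\|\omega\|\le\Omega:=\sqrt{8Nd/\beta},\qquad e^{\omega^\top\Sigma\omega/2}\le\Gamma:=(6N/\beta)^4.$$

Apply Theorem A.1 at each frequency with failure probability $\beta/(2N)$. The test states are independent of the fitted functions. By Markov's inequality again, with probability at least $1-\beta$, all resulting estimates $\widehat X,\widehat X'$ have error at most

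$$\zeta=\Gamma\sqrt{2J/\beta}\,\big(2\sqrt m\,\Omega\alpha/s+\eta\big).\tag{8}$$

*Selecting a state.* Since $0\le\lambda_{\min}(G)\le1$, a state has $\lambda_{\min}(G)\ge\lambda/2$ with probability at least $\lambda/2$. Such a test state therefore exists with probability at least $1-\beta$.

At the first such state, $\mathbb E\,VV^*=G$ and $\mathbb E\|VV^*-G\|_F^2\le k^2/N$. With probability at least $1-\beta$, it has $\lambda_{\min}(VV^*)\ge\lambda/4$. Hence $\sigma_k(X)\ge2\nu$ there, where $\nu=s\sqrt\lambda/4$.

Select the test state maximizing $\sigma_k(\widehat X)$. If $\zeta\le\nu/2$, both $\sigma_k(X)$ and $\sigma_k(\widehat X)$ are at least $\nu$ at the selected state.

*Separating the eigenvalues.* At this state, $\sigma_k(V)\ge\nu/\sqrt m$. Rows $b$ and $c$ of $V$ differ by at most $\Omega\|f_b-f_c\|$. All successor distances are therefore at least $\Delta=\nu/(\sqrt m\,\Omega)\le1$.

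The selection is independent of $\omega_0$. A Gaussian with standard deviation at least $\Delta$, reduced modulo $2\pi$, has density at most

$$\frac1{\Delta\sqrt{2\pi}}+\frac1{2\pi}\le\frac1\Delta.$$

Put $\gamma=\beta\Delta/(2k^2)$. Outside an event of probability $\beta$, every $\omega_0\cdot(f_b-f_c)$ with $b\ne c$ is at least $2\gamma$ from $2\pi\mathbb Z$. The diagonal entries of $D$ are then $\gamma$-separated.

*Reading off the rows.* Since $X^\dagger=V^\dagger C$,

$$L:=X'X^\dagger=\Pi^\top DC.$$

Its nonzero eigenvalues are the $D[b,b]$, with spectral projectors $Q_b=\Pi[b,\cdot]^\top C[b,\cdot]$. Because $C\mathbf 1_m=\mathbf 1_k$,

$$Q_b\mathbf 1_m=\Pi[b,\cdot]^\top.$$

Compute $\widehat L=\widehat X'\widehat X_k^\dagger$, where $\widehat X_k$ is the best rank-$k$ approximation of $\widehat X$. It satisfies $\|\widehat X_k-X\|\le2\zeta$. For matrices of equal rank, $\|A^\dagger-B^\dagger\|\le2\|A^\dagger\|\|B^\dagger\|\|A-B\|$ (Wedin, 1973). Together with $\|X'\|\le\sqrt m$, this gives

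$$\|\widehat L-L\|\le E:=5\sqrt m\,\zeta/\nu^2.$$

Consider the disjoint open discs of radius $\gamma/3$ around zero and the $D[b,b]$. Outside them,

$$(wI-L)^{-1}=\Pi^\top(wI-D)^{-1}C+(I-\Pi^\top C)/w$$

has norm at most $\Lambda=6\sqrt m/(s\gamma)$. If $E\le1/(2\Lambda)$, no eigenvalue leaves these discs along the segment from $L$ to $\widehat L$. The $k$ eigenvalues of $\widehat L$ with largest modulus thus lie one in each nonzero disc.

On the boundaries, the two resolvents differ by at most $2\Lambda^2E$. Contour integration gives $\|\widehat Q_b-Q_b\|\le\Lambda^2E$. The rows $\operatorname{Re}(\widehat Q_b\mathbf 1_m)^\top$ therefore estimate $\Pi$ within $m\Lambda^2E$ in Frobenius norm.

All of $J,N,\Omega,\Gamma,1/\nu,\Lambda$ are polynomially bounded and independent of $\alpha$ and $\eta$. By Equation 8, inverse-polynomial $\alpha$ and $\eta$ meet every requirement.

**Case (S).** Put $w_b=\sum_e\Pi[b,e]\in[s,m]$ and $a_b=\Pi[b,\cdot]^\top/w_b$. The matrix $a=(a_1,\dots,a_k)$ has probability vectors as columns, and $\sigma_k(a)\ge s/m$. Define the *signature*

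$$q(z,y)=\mathbb E_{\omega\sim\mathcal N(0,I)}\big[F_\omega(z)e^{-i\omega\cdot y}\big]=\sum_bK_bw_ba_b,$$

where

$$K_b=\mathbb E_{\xi\sim\mathcal N(0,\Sigma_b)}\,e^{-\|f_b(z)+\xi-y\|^2/2}>0.$$

Every normalized signature $q/\mathbf 1^\top q$ is a convex combination of the $a_b$.

*Nearly pure signatures occur.* Let $\Delta=8\sqrt{\log P}$, with $P\ge2$. Call a transition *good for $b$* if its branch is $b$, its successors are $\Delta$-separated, and $\|y-f_b(z)\|^2\le2$. This has probability at least $\lambda s/(2m)$. Among $J=\lceil2m\log(k/\beta)/(\lambda s)\rceil$ test transitions, every branch has a good one with probability at least $1-\beta$.

For such a transition, Jensen's inequality gives $K_b\ge e^{-3/2}$, so $\mathbf 1^\top q\ge s/5$. For $c\ne b$, Equation 7 gives

$$K_c\le\Pr(\|\xi\|>\Delta/4)+e^{-\Delta^2/8}\le3e^{-\Delta^2/64}=3/P.$$

Since $\sum_cw_c=m$, its normalized signature is within $30m/(sP)$ of $a_b$.

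*Estimating signatures.* Average $\operatorname{Re}(\widehat F_\omega(z)e^{-i\omega\cdot y})$ over $N$ independent Gaussian frequencies, where $\widehat F_\omega$ is the output of Algorithm 1. With exact $F_\omega$, the mean squared error is at most $m/N$. All frequencies have norm at most $\sqrt{Nd/\beta}$ with probability at least $1-\beta$.

Fix any inverse-polynomial $\zeta\le s/(20\sqrt m)$. Choose $N$ first, and then $\alpha$ and $\eta$. Theorem A.1 and Markov's inequality give $\|\widehat q-q\|\le\zeta$ on all test transitions, with polynomial resources and failure probability $O(\beta)$.

Discard transitions with $\mathbf 1^\top\widehat q<s/10$. Every good transition survives. Each remaining normalized signature has estimation error at most $20\sqrt m\,\zeta/s$.

*Finding the vertices.* We use the following form of the guarantee of Gillis & Vavasis (2014). Let $k$ vectors of norm at most one form a matrix with smallest singular value at least $s'$. Suppose each input lies within $\zeta'$ of their convex hull, and each vector has an input within $\zeta'$ of it. If $\zeta'\le c\,s'^3/\sqrt k$ for an absolute constant $c$, successive projection recovers the vectors within $O(\zeta'/s'^2)$ in polynomial time.

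Apply it with $s'=s/m$ and $\zeta'=20\sqrt m\,\zeta/s+30m/(sP)$. This estimates $a$ to any required inverse-polynomial accuracy.

Finally, $aw=\mathbf 1_m$. The estimate $\widehat w=\widehat a^\dagger\mathbf 1_m$ satisfies $\widehat w-w=\widehat a^\dagger(a-\widehat a)w$. This has norm at most $2m^2\|\widehat a-a\|/s$ once $\|\widehat a-a\|\le s/(2m)$. For small enough $\zeta$ and large enough polynomial $P$, the rows $\widehat w_b\widehat a_b^\top$ estimate $\Pi$ within $\varepsilon_1$. □

### A.3 Density estimation and linear heads

**Corollary A.1 (Scalar densities without separation).** *Let $d=1$, with unknown branch standard deviations in a known interval $[\sigma_0,R]$, where $\sigma_0>0$. There is a polynomial $P$ in $m,R/\sigma_0,1/s,1/\varepsilon,1/\beta$ such that $(\sigma_0/P)$-accurate means yield, with $\operatorname{poly}(P)$ samples and time, a function $\widehat p$ satisfying*

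$$\max_e\ \mathbb E_z\int|\widehat p(y\mid z,e)-p(y\mid z,e)|\,dy\le\varepsilon$$

*with probability at least $1-\beta$.*

*Proof.* Rescale so that $\sigma_0=1$, and put $H=R(1+\sqrt{8/\varepsilon})$. Each conditional law has mass at most $\varepsilon/8$ outside $[-H,H]$. Wrapping it onto this interval changes it by at most $\varepsilon/4$ in $L^1$. The wrapped density is

$$\frac1{2H}\sum_{l\in\mathbb Z}F_{\pi l/H}(z)[e]\,e^{-i\pi ly/H}.$$

Term $l$ has $L^1$ norm at most $e^{-\pi^2l^2/(2H^2)}$. For a polynomial $N$, the terms with $|l|>N$ contribute at most $\varepsilon/4$. Estimate each remaining $F_{\pi l/H}$ within $\varepsilon/(4N+2)$ by Theorem A.1, and take the real part of the sum. □

**Corollary A.2 (Linear heads).** *Suppose $f_b(z)=B_bx(z)$ for known features $x(z)\in\mathbb R^p$, with $\|x(z)\|\le1$ and $\|B_b\|_F\le R$. Then Theorem A.2 and Corollary A.1 hold, under their other assumptions, without supplied predictors. Time is additionally polynomial in $p$.*

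*Proof.* Each $g_e$ is linear, with coefficient norm at most $R$. Minimize squared error over that ball on demonstrator $e$'s transitions. Stochastic gradients have second moment at most $20R^2$. After $n$ steps, averaged projected stochastic gradient descent has expected excess risk $O(R^2/\sqrt n)$ (Nemirovski et al., 2009). The excess risk equals $\|\widehat g_e-g_e\|_\mu^2$. Markov's inequality gives the required accuracy with polynomial $n$. □

### A.4 Unequal state distributions

Let $\mu$ now be the pooled state distribution, and suppose $\pi(e\mid z):=\Pr(e\mid z)\ge\kappa/m$. Retain each transition with probability $\kappa/(m\pi(e\mid z))$. A fraction $\kappa$ survives in expectation. Among survivors, $z\sim\mu$ and $e$ is uniform and independent of $z$, as required.

An estimate $\widehat\pi\ge\kappa/m$ can replace $\pi$. Under the natural coupling, one retention decision changes with probability

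$$\mathbb E_z\sum_e\frac\kappa m\,\frac{|\widehat\pi-\pi|}{\widehat\pi}\le\mathbb E_z\sum_e|\widehat\pi-\pi|.$$

For $n$ raw transitions, making the last quantity at most $\beta/n$ adds at most $\beta$ to the failure probability.

## B Hardness without full-rank diversity

For $I\subseteq[p]$, write $\chi_I(z)=\prod_{i\in I}z_i$. The *noisy $j$-sparse parity problem* asks for an unknown $I$ of size $j$. Its examples are uniform $z\in\{\pm1\}^p$, labeled by $\chi_I(z)$ with the sign flipped independently with probability $1/4$. It is conjectured to require time $p^{\Omega(j)}$ for $j\le\log_2p$.

A *statistical query* returns the expectation of a chosen $[-1,1]$-valued function within tolerance $\tau$ (Kearns, 1998). Say that a learner *predicts* if, with probability at least $2/3$, it outputs a conditional sampler whose Wasserstein-1 error, averaged over $z$, is at most $1/4$. The sampler may have any form.

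**Theorem B.1 (Erasing identities).** *Let $2\le j\le p$ and $k=2^j$. There is a family of noiseless scalar linear models, with ordered-pairs demonstrators and an invertible channel, for which tagged transitions permit recovery and prediction in time $\operatorname{poly}(p,k)$. After identities are erased:*

1. *A learner that predicts in time $\mathcal T$, with a sampler running in time $\mathcal T$, solves noisy $j$-sparse parity with probability at least $1/2$ in time $\operatorname{poly}(\mathcal T,p)$.*
2. *A learner that predicts using $Q$ statistical queries of tolerance $\tau$ satisfies*
$$Q/\tau^2+16\ge\tfrac23\binom pj.$$

*For every $r\ge1$, both lower bounds also hold with visible identities for a family with $2^j+r-1$ branches and $\operatorname{rank}\Pi=r$, where the task is to predict the first demonstrator's law.*

*Proof.* Let $z$ be uniform on $\{\pm1\}^p$, and write $I=\{i_1<\dots<i_j\}$. Index branches by $b\in\{\pm1\}^j$, put $\chi(b)=\prod_lb_l$, and define

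$$f_b(z)=\sum_{l=1}^j2^{l-1}b_lz_{i_l}.$$

The map $v\mapsto\sum_l2^{l-1}v_l$ is a bijection from $\{\pm1\}^j$ to the odd integers in $(-k,k)$. Denote its inverse by $v(y)$. At every state, the successors are exactly these integers.

Use all policies $\frac23u_a+\frac13u_{a'}$ with $a\ne a'$, and the channel

$$W=\tfrac14I_k+\tfrac34\mathbf 1w^\top,\qquad w_b=\frac{1+\frac23\chi(b)}k.$$

*Tagged data.* We have $W^{-1}=4I_k-3\,\mathbf 1w^\top$, whose norm is below 8. Also,

$$\Pi_{\rm c}\Pi_{\rm c}^\top=\frac{(5k-9)I_k+4\,\mathbf 1\mathbf 1^\top}{9}\succeq I_k.$$

Thus $\Pi=W^\top\Pi_{\rm c}$ satisfies Equation 2 with $s=1/8$. Condition (G) holds with $h=1/k$ and $\lambda=1/2$. Corollary A.2 applies with $x(z)=z/\sqrt p$ and $R=k\sqrt p$.

The fitted model has average Wasserstein error at most $\|\widehat f-f\|_\mu+R\sqrt k\,\|\widehat\Pi-\Pi\|_F$. Hence it also predicts in polynomial time.

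*Pooled data.* The pooled command distribution is uniform, so branch $b$ has probability $(1+\chi(b)/2)/k$. Consequently,

$$p_I(y\mid z)=\frac1k\Big(1+\frac12\chi(v(y))\,\chi_I(z)\Big).\tag{9}$$

Given a noisy parity example $(z,\ell)$, draw $y$ uniformly subject to $\chi(v(y))=\ell$. The result has exactly the law in Equation 9.

Extend $\chi(v(y))$ to the real line by linear interpolation, keeping it constant beyond the extreme points. The extension $\overline\chi$ is 1-Lipschitz and bounded by one. For the learned sampler, set $a(z)=\mathbb E[\overline\chi(\widehat y)\mid z]$. Under the true law, this expectation is $\chi_I(z)/2$. Successful prediction therefore implies

$$\mathbb E[a(z)\chi_I(z)]\ge\tfrac14.\tag{10}$$

By Parseval's identity, at most 16 sets satisfy Equation 10 for any given sampler.

The algorithm of Kushilevitz & Mansour (1993) lists all Fourier coefficients above a constant threshold using polynomially many queries. It estimates only averages of values and of products of two values, multiplied by known characters. Independent bounded unbiased evaluations of $a$, which the sampler provides, therefore suffice. Testing the listed sets on fresh parity examples identifies $I$. This proves the first bound.

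For the second, let $p_0$ make $y$ uniform and independent of $z$. By Equation 9, the expectations of a query $\phi$ under $p_I$ and $p_0$ differ by half the $I$th Fourier coefficient of

$$z\mapsto\mathbb E_{y\sim p_0}\big[\phi(z,y)\chi(v(y))\big].$$

Parseval's identity shows that this difference exceeds $\tau$ in absolute value for at most $1/\tau^2$ sets.

Let the oracle return the $p_0$ expectation whenever that answer is valid, and fix the learner's randomness. All but $Q/\tau^2$ sets produce the same transcript, and hence the same sampler. That sampler succeeds for at most 16 of them. Averaging over $I$ and the randomness proves the second bound.

*Deficient rank.* Give the first demonstrator the pooled frequencies above. For $l=1,\dots,r-1$, add a demonstrator who always executes the new branch $(2^j-1+2l)z_1$. The frequency matrix has rank $r$, and successors remain separated by at least 2.

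The added transitions do not depend on $I$, so the reduction can simulate them. They also contribute nothing to differences between query expectations. Both arguments therefore apply. □

The pooled law depends only on $I$, which $O(j\log p)$ examples determine by exhaustive correlation testing. The obstruction to prediction is thus computational rather than statistical.
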